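# Weak Aggregation under Arbitrary Discounting: Minimax Regret up to a Polylogarithmic Factor in the Number of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we improve the regret bound for the Weak Aggregating Algorithm with discounting (WAAd). The setting is unchanged: the losses are convex, the spread of the experts' losses on each step has a known bound, and discounting factors from $(0,1]$ are revealed online. We merge copies of WAAd so that the quadratic term from Hoeffding's lemma is replaced by the exact one, for every initial distribution. For $N$ equally weighted experts, with $N$ above an absolute constant, the resulting regret is at most the minimax regret against $N(\ln N)^{O(1)}$ experts of a learner who knows the horizon and all the discounting factors in advance. This holds on every step and for every sequence of factors. For a constant factor $\alpha$ we derive the asymptotics of the minimax regret as $N\to\infty$. They cover the case where $(1-\alpha)\ln N$ does not tend to zero, in which square-root bounds are loose or vacuous. The constants are large, so the improvement concerns large pools of experts.

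**Keywords:** Prediction with Expert Advice, Online Learning, Weak Aggregating Algorithm, Discounted Loss, Minimax Regret

## 1. Introduction

A learner who combines strategies in a changing market has good reason to forget old losses. Al-baghdadi et al. (2022) used the Weak Aggregating Algorithm (Kalnishkan and Vyugin, 2008; Cesa-Bianchi and Lugosi, 2006) with discounted losses to combine hedging strategies. For $N$ experts, losses of unit spread and a constant discounting factor $\alpha$, their main theorem bounds the regret by $\sqrt{\ln N/(2(1-\alpha))}$. They observe that this is informative only when $(1-\alpha)\ln N$ is small. Once this product reaches 2, the bound is no better than the trivial $1/(1-\alpha)$.

Square-root bounds for discounted regret were obtained earlier by Freund and Hsu (2008) and by Chernov and Zhdanov (2010), who allowed arbitrary factors revealed online. Zhang et al. (2024) give adaptive bounds in online convex optimisation, and Yang et al. (2026) treat an unknown factor. Without discounting, the classical bound for a known horizon $T$ is $\sqrt{(T/2)\ln N}$. A recent algorithm of Cai et al., as reported by Calder and Drenska (2026), attains it on all steps at once up to a factor $1+O(\sqrt{\ln\ln N/\ln N})$. When the effective number of steps is of order $\ln N$ or less, however, this benchmark is itself loose. For the undiscounted game with a known horizon, that range is governed by large deviations, as in the work of Vovk (1998) and Freund and Schapire (1999).

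In this paper we give one algorithm that is nearly minimax whatever the effective number of steps. For convex losses with a known bound on their spread, we bound its regret by an explicit function $F_T$ evaluated at $\ln N+O(\ln\ln N)$ (Theorem 1 and Corollary 2). For large $N$, no learner can guarantee less than $F_T$ at $\ln N-O(\ln\ln N)$, even with advance knowledge of the horizon and the factors (Theorem 4).

Both errors occur in the argument of $F_T$, and this makes the comparison precise even when the regret is close to its trivial bound. For example, for unit spread, fixed $\alpha\in(0,1)$ and $N\to\infty$, the best guarantee valid on all steps is
$$
\frac1{1-\alpha}-(1+o(1))\sqrt{\frac{2\ln N}{\alpha\ln(1/\alpha)}}\;e^{-\sqrt{2\ln(1/\alpha)\ln N}} .
$$
When $1/(1-\alpha)$ is of order $\ln N$, we find the best guarantee, itself of order $\ln N$, to within an additive $O(\ln\ln N)$ (Theorem 7).

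## 2. Weak Aggregating Algorithm

In this section, we fix the framework, recall the bound to be improved, and present the new algorithm.

### 2.1. Prediction with Expert Advice Framework

A learner $\mathcal L$ and experts $\mathcal E_1,\ldots,\mathcal E_N$ choose predictions from a convex set $\Gamma$ according to Protocol 1. We put $\alpha_0=1$.

**Protocol 1** Prediction with Expert Advice under Discounting

**for** $t=1,2,\ldots$ **do**

1. the factor $\alpha_{t-1}\in(0,1]$ is announced
2. the experts announce $\gamma_t^1,\ldots,\gamma_t^N\in\Gamma$
3. the learner chooses $\gamma_t\in\Gamma$
4. a convex function $\lambda_t:\Gamma\to\mathbb R$ is revealed
5. the losses are $\ell_t=\lambda_t(\gamma_t)$ and $\ell_t^n=\lambda_t(\gamma_t^n)$

**end**

Throughout the paper the learner knows a number $L>0$ such that
$$
\max_n\ell_t^n-\min_n\ell_t^n\le L,\qquad t=1,2,\ldots \tag{1}
$$

### 2.2. Discounted Loss

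At time $T$, step $t$ has weight $a_t=\prod_{s=t}^{T-1}\alpha_s$. We suppress the dependence of $a_t$ on $T$. The discounted losses are
$$
\widetilde{\mathrm{Loss}}_T(\mathcal L)=\sum_{t=1}^Ta_t\ell_t,\qquad \widetilde{\mathrm{Loss}}_T(\mathcal E_n)=\sum_{t=1}^Ta_t\ell_t^n,
$$
and their difference is the *regret* to $\mathcal E_n$.

Given an initial distribution $q_1,\ldots,q_N$, WAAd averages the experts' predictions on step $t$ with weights proportional to $q_n\exp(-\eta_t\alpha_{t-1}\widetilde{\mathrm{Loss}}_{t-1}(\mathcal E_n))$. For non-increasing rates $\eta_t>0$, Theorem 4 of Al-baghdadi et al. (2022), in the form given by its proof, states that
$$
\widetilde{\mathrm{Loss}}_T(\mathcal L)\le\widetilde{\mathrm{Loss}}_T(\mathcal E_n)+\frac{\ln(1/q_n)}{\eta_T}+\frac{L^2}8\sum_{t=1}^T\eta_ta_t . \tag{2}
$$

Our bound uses the functions
$$
b(u)=\frac u{e^u-1},\qquad \psi(u)=b(u)-1-\ln b(u),\qquad u>0 .
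$$
The value $\psi(u)$ is the maximum of $\ln\mathbf E e^{u(g-\mathbf Eg)}$ over random variables $g\in[0,1]$. It is the logarithm of the ratio of Specht (1960), and Hoeffding's lemma bounds it by $u^2/8$. For $x>0$ let
$$
F_T(x)=\min_{\eta>0}\frac1\eta\Big(x+\sum_{t=1}^T\psi(\eta a_t)\Big). \tag{3}
$$

If $T$ and all the factors are known in advance, the usual analysis of exponential weights gives regret $LF_T(\ln N)$ at that single time. The difficulty is to approach this value at all times and without such knowledge.

### 2.3. Merging Copies of WAAd

As in Chernov and Zhdanov (2010), put $\beta_t=1/(\alpha_0\cdots\alpha_{t-1})$. This sequence is non-decreasing, and $a_t=\beta_t/\beta_T$. We work with the gains
$$
g_t^n=\frac{\max_k\ell_t^k-\ell_t^n}L\in[0,1].
$$
For $\theta>0$, define a distribution $P_t(\theta)$ on the experts and a number $J_t(\theta)$ by
$$
P_t^n(\theta)\propto q_n\exp\Big(\theta\sum_{s<t}\beta_sg_s^n\Big),\qquad J_t(\theta)=\sum_{s\le t}\ln(1+\theta^2\beta_s^2).
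$$
Thus $P_t(\theta)$ is the distribution used by WAAd with the rates $\eta_t=\theta\beta_t/L$. We call this algorithm *copy* $\theta$. Its rates increase whenever discounting takes place, so (2) does not apply to it.

**Algorithm 1** Merged WAAd

**Parameters:** initial distribution $q_1,\ldots,q_N$; a number $M\ge100$

let $\Theta=\{e^{j/M}:j\in\mathbb Z\}$ and $A_0=\emptyset$

**for** $t=1,2,\ldots$ **do**

1. let $\tau_t$ be the largest $\theta\in\Theta$ such that $J_t(\theta)\le M$ and $\theta\beta_sG_s\le M$ for all $s<t$
2. let $A_t=\Theta\cap(M^{-9}\tau_t,\tau_t]$ and $B_t=\{\theta\in\Theta:1/(M\beta_t)\le\theta\le M^{-9}\tau_t\}$
3. for $\theta\in A_t\setminus A_{t-1}$, set $w_{t-1}(\theta)=M^{-11}$
4. find $\kappa_t\in\mathbb R$ such that the numbers $v_t(\theta)=w_{t-1}(\theta)\,e^{1-b(\theta\beta_t)-\theta\kappa_t}$, $\theta\in A_t$, sum to 1
5. let $p_t=(1-M^{-5}|B_t|)\sum_{\theta\in A_t}v_t(\theta)P_t(\theta)+M^{-5}\sum_{\theta\in B_t}P_t(\theta)$
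6. output $\gamma_t=\sum_np_t^n\gamma_t^n$
7. read the losses and put $G_t=\sum_np_t^ng_t^n$ and $G_t(\theta)=\sum_nP_t^n(\theta)g_t^n$
8. for $\theta\in A_t$, set $w_t(\theta)=v_t(\theta)\big(b(\theta\beta_t)+\theta\beta_tG_t(\theta)\big)$

**end**

All the weights $w_t(\theta)$ are positive, so $\kappa_t$ exists and is unique. Every $\theta\in B_t$ satisfies $1/M\le\theta\beta_t\le e^{M/2}$, because $J_t(\theta)\le M$. Hence
$$
|B_t|\le M(M/2+\ln M)+1\le M^2, \tag{4}
$$
and $p_t$ is a distribution.

Several ingredients come from earlier work. The rate-dependent normalisation in line 4 is that of multi-scale multiplicative weights (Bubeck et al., 2017). Chen et al. (2021) combined it with optimism and a correction term in order to merge learning rates. Line 8 is an update of the Prod type (Cesa-Bianchi et al., 2007), and a moving window of rates was used by Mhammedi et al. (2019).

Two features are specific to the present bound. The function $b$ in lines 4 and 8 lets us merge different rates without increasing $\psi$. The small weights on $B_t$, together with the second condition in line 1, let us keep the ratio of the rates in $A_t$ below $M^9$ even when the rates themselves are exponentially large in $M$.

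**Theorem 1** *Let $\mathcal L$ follow Algorithm 1. If all $\lambda_t$ are convex and (1) holds, then for any factors $\alpha_t\in(0,1]$,*
$$
\widetilde{\mathrm{Loss}}_T(\mathcal L)\le\widetilde{\mathrm{Loss}}_T(\mathcal E_n)+L\,F_T\Big(\ln\frac1{q_n}+20\ln M\Big)
$$
*for all $T=1,2,\ldots$ and all experts $\mathcal E_n$ such that $\ln(1/q_n)+20\ln M\le M/24$.*

The proof is in Appendix B. Since $20\ln M\le M/48$ for $M\ge10^4$, we obtain the following.

**Corollary 2** *Under the conditions of Theorem 1, the choice $q_n=1/N$ and $M=48\ln N+10^4$ ensures*
$$
\widetilde{\mathrm{Loss}}_T(\mathcal L)\le\widetilde{\mathrm{Loss}}_T(\mathcal E_n)+L\,F_T\big(\ln N+20\ln(48\ln N+10^4)\big)
$$
*for all $T$ and all $n$.*

**Remark 3** Since $\psi(u)\le u^2/8$ and $a_t\le1$, every non-increasing sequence of positive rates satisfies
$$
LF_T(x)\le L\sqrt{\frac x2\sum_{t=1}^Ta_t^2}\le\frac x{\eta_T}+\frac{L^2}8\sum_{t=1}^T\eta_ta_t .
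$$
Apart from the term $20\ln M$, Theorem 1 is therefore at least as strong as (2) with rates tuned separately for each $T$ and $n$. It is also never vacuous, because $F_T(x)<\sum_ta_t$ for every $x$ (Appendix A).

Without discounting, Corollary 2 is at most $1+O(\ln\ln N/\ln N)$ times $L\sqrt{(T/2)\ln N}$. It thus also improves the bound of Cai et al. quoted in the introduction.

## 3. Optimality

In this section, we show that the function $F_T$ describes the minimax regret. A learner *guarantees* a bound if the bound holds for all experts' predictions and all convex losses satisfying (1), on every convex $\Gamma$.

### 3.1. Arbitrary Discounting

Fix $T$ and $\alpha_1,\ldots,\alpha_{T-1}$. Let $V_T(N)$ be the infimum of the numbers $r$ such that a learner who knows these data in advance can guarantee regret at most $Lr$ to each of $N$ experts at time $T$.

**Theorem 4** *There is an absolute constant $N_0$ such that for all $N\ge N_0$, all $T$ and all discounting factors,*
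$$
V_T(N)\ge F_T(\ln N-85\ln\ln N).
$$
*The bound holds already for linear losses on the simplex.*

**Corollary 5** *For all $N$ above an absolute constant, all discounting factors and all $T$, the regret of the learner of Corollary 2 at time $T$ is at most*
$$
L\min\Big\{V_T\big(\lceil N(\ln N)^{107}\rceil\big),\ \Big(1+\frac{107\ln\ln N}{\ln N}\Big)V_T(N)\Big\}.
$$

The dependence on the initial distribution is nearly optimal too. Unequal guarantees that can be met at a single time can almost be met at all times.

**Corollary 6** *There is an absolute constant $C$ with the following property. Let $\Lambda\ge2$ and $x_1,\ldots,x_N\in(0,\Lambda]$. Suppose that for one horizon $T_0$ and one sequence of factors, some learner guarantees regret at most $LF_{T_0}(x_n)$ to each $\mathcal E_n$. Then Algorithm 1, with $q_n\propto e^{-x_n}$ and a suitable $M\le C\Lambda$, guarantees regret at most $LF_T(x_n+C\ln\Lambda)$ to each $\mathcal E_n$ for all $T$ and all sequences of factors.*

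These three statements are proved in Appendix C.

### 3.2. Constant Discounting

Now let $\alpha_1=\alpha_2=\ldots=\alpha\in(0,1)$, and write $h=1/\ln(1/\alpha)$ for the length of the memory. Let $V(N,\alpha)$ be the infimum of the numbers $r$ such that one learner can guarantee regret at most $Lr$ to each of $N$ experts at all times. Define
$$
\rho(c)=\inf_{\eta>0}\frac1\eta\Big(c+\int_0^\eta\frac{\psi(u)}u\,du\Big),\qquad c>0 .
$$

**Theorem 7** *As $N\to\infty$, the following hold.*

*(a) Uniformly in $\alpha\in(0,1)$,*
$$
V(N,\alpha)=h\,\rho\Big(\frac{\ln N}h\Big)+O\Big(1+\sqrt{\frac h{\ln N}}\,\ln\ln N\Big).
$$

*(b) For each fixed $\alpha\in(0,1)$,*
$$
\frac1{1-\alpha}-V(N,\alpha)\sim\sqrt{\frac{2h\ln N}\alpha}\;\exp\Big(-\sqrt{\frac{2\ln N}h}\Big).
$$

*The learner of Corollary 2 attains both expressions.*

The proof is in Appendix D.

**Remark 8** Let $N\to\infty$ and $(1-\alpha)\ln N\to c\in(0,\infty)$, and measure regret as a fraction of the trivial bound $L/(1-\alpha)$. The bound of Al-baghdadi et al. (2022) tends to $\sqrt{c/2}$. Hoeffding's lemma with a known horizon gives $\sqrt c/2$ for long horizons. By Theorem 7(a), the minimax value tends to $\rho(c)$.

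We have $\rho(c)<\min(1,\sqrt c/2)$ for every $c$, because $\psi(u)<u^2/8$ and $u-\psi(u)\to\infty$. Table 1 gives two examples.

Table 1: Limiting regret as a fraction of the trivial bound (rounded)

| $c$ | $\sqrt{c/2}$ | $\sqrt c/2$ | $\rho(c)$ |
|---|---|---|---|
| 2 | 1.00 | 0.71 | 0.63 |
| 4 | 1.41 | 1.00 | 0.79 |

## 4. Conclusion

For convex losses of known spread and large $N$, we have shown that ignorance of the horizon and of the future discounting factors costs no more than multiplying the number of experts by a power of $\ln N$. This yields the asymptotic minimax regret under constant discounting, for short memories as well as long ones.

We have not optimised the constants. The term $20\ln M$ exceeds 160 whenever Theorem 1 applies, so the result does not suggest replacing WAAd for a pool of a hundred hedging strategies. We also do not determine the best coefficients of $\ln\ln N$. Finally, the lower bounds concern the whole class of convex losses, and a particular game, such as hedging a single asset, may allow smaller regret.

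## Appendix A. Properties of $\psi$ and $F_T$

Put
$$
m(u)=\frac{1-b(u)}u=\frac1u-\frac1{e^u-1},\qquad \varphi(u)=u\psi'(u)-\psi(u).
$$

**Lemma 9** *For $u>0$ we have $0<b(u)\le2/(2+u)$, $0<m(u)<1/2$, and*
$$
\psi'=(1-b)(1-m)=um(1-m).
$$
*The function $\psi$ is convex and $0<\psi(u)<\min(u,u^2/8)$. The function $\varphi$ increases strictly from $\varphi(0+)=0$, and $\varphi(u)\ge\frac1{24}\ln(1+u^2)$.*

**Proof** The bound on $b$ follows from $e^u-1\ge u+u^2/2$, and it implies $m>0$. We have $m(0+)=1/2$ and
$$
-m'(u)=\frac1{u^2}-\frac1{2\cosh u-2}\ge\frac1{u^2}-\frac1{u^2+u^4/12}=\frac1{12+u^2},
$$
so $m<1/2$. The identity $(\ln b)'=m-1$ gives the formula for $\psi'$. Hence $0<\psi'<\min(1,u/4)$, and the bounds on $\psi$ follow from $\psi(0+)=0$. Next,
$$
\psi''=b(1-m)^2-(1-b)m'\ge\frac b4+\frac{1-b}{12+u^2}\ge\frac1{12+u^2}.
$$
As $\varphi'=u\psi''$, we get $\varphi(u)\ge\frac12\ln(1+u^2/12)\ge\frac1{24}\ln(1+u^2)$. ■

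The expression minimised in (3) has derivative $\eta^{-2}(\sum_t\varphi(\eta a_t)-x)$. It therefore has a unique minimiser $\eta$, which satisfies
$$
\sum_t\varphi(\eta a_t)=x,\qquad \sum_t\ln(1+\eta^2a_t^2)\le24x. \tag{5}
$$
At this point $F_T(x)=\sum_ta_t\psi'(\eta a_t)<\sum_ta_t$. It also follows from (3) that $F_T$ is strictly increasing and that
$$
F_T(cx)\le cF_T(x)\quad\text{for } c\ge1. \tag{6}
$$

## Appendix B. Proof of Theorem 1

Define
$$
R_t^n=\sum_{s\le t}\beta_s(g_s^n-G_s),\qquad \Psi_t(\theta)=\sum_{s\le t}\psi(\theta\beta_s),\qquad W_t(\theta)=\sum_nq_ne^{\theta R_t^n-\Psi_t(\theta)} .
$$
Convexity of $\lambda_t$ gives $\ell_t-\ell_t^n\le L(g_t^n-G_t)$. Thus the regret to $\mathcal E_n$ at time $T$ is at most $LR_T^n/\beta_T$.

For a fixed $\theta$, write $u_t=\theta\beta_t$ and $b_t=b(u_t)$. Then
$$
\frac{W_t(\theta)}{W_{t-1}(\theta)}=e^{-u_tG_t-\psi(u_t)}\sum_nP_t^n(\theta)e^{u_tg_t^n}.
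$$
For $g\in[0,1]$ we have $e^{ug}\le1+(e^u-1)g=(b(u)+ug)/b(u)$. Consequently,
$$
\ln W_t(\theta)-\ln W_{t-1}(\theta)\le\ln\big(b_t+u_tG_t(\theta)\big)+1-b_t-u_tG_t . \tag{7}
$$

**Lemma 10** *Let $M\ge100$ and $18\ln M\le M/4$. If $\theta\in\Theta$, $T\ge0$ and $J_T(\theta)\le M$, then $\ln W_T(\theta)\le18\ln M$.*

**Proof** The case $T=0$ is clear since $W_0=1$, and it is the only case when $\theta>\tau_1$. We use downward induction over the grid. Fix $\theta$ and assume the claim for all larger grid points and all times. Write $W_t=W_t(\theta)$. Recall that $u_t$ is non-decreasing in $t$, and note that $\tau_t$ is non-increasing.

*Step 1: steps after a large gain.* Suppose that $u_dG_d>M$ for some $d\le T$, and take the least such $d$. For $t\ge d$ we have $u_t>M$, so
$$
\ln(b_t+u_tG_t(\theta))+1-b_t\le\ln(1+u_t)+1\le\ln(1+u_t^2).
$$
Summing (7) gives
$$
\ln W_T\le\ln W_{d-1}+J_T(\theta)-u_dG_d\le\ln W_{d-1}.
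$$
We can therefore replace $T$ by $d-1$. From now on we assume that $T\ge1$ and
$$
u_tG_t\le M\quad\text{for all } t\le T. \tag{8}
$$

By (8) and $J_T(\theta)\le M$, we have $\theta\le\tau_t$ for all $t\le T$. Hence there is $r\in\{0,\ldots,T\}$ such that $\theta\le M^{-9}\tau_t$ for $1\le t\le r$ and $\theta\in A_t$ for $r<t\le T$.

*Step 2: steps below the window.* We show that
$$
\ln W_r+u_rG_r\le2+\ln(1+M^6). \tag{9}
$$
For $r=0$, products containing $u_0$ are read as zero and (9) is clear. Let $r\ge1$. The steps $t\le r-1$ with $u_t<1/M$ form an initial segment $1,\ldots,k$, where $k=0$ is possible.

We first prove that $\ln W_k\le1$, using Jensen's inequality as in the usual analysis of the Weak Aggregating Algorithm. We may assume $k\ge1$. Let $\theta'$ be the largest grid point not exceeding $M\theta$. Then $M\theta/2\le\theta'\le\tau_k$. So $J_k(\theta')\le M$, and the induction hypothesis gives $\ln W_k(\theta')\le M/4$.

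For $t\le k$ we have $\theta'\beta_t<1$. Since $z\le2\ln(1+z)$ on $[0,1]$,
$$
\Psi_k(\theta')\le\frac18\sum_{t\le k}(\theta'\beta_t)^2\le\frac14J_k(\theta')\le\frac M4 .
$$
Therefore
$$
\ln W_k\le\ln\sum_nq_ne^{\theta R_k^n}\le\frac\theta{\theta'}\ln\sum_nq_ne^{\theta'R_k^n}\le\frac2M\cdot\frac M2=1 .
$$

Now let $k<t\le r-1$. Then $\theta\in B_t$, so $G_t\ge M^{-5}G_t(\theta)$. We also have $M^9\theta\le\tau_{t+1}$, and $\tau_{t+1}\beta_tG_t\le M$ by line 1. Thus $u_tG_t\le M^{-8}$ and $u_tG_t(\theta)\le M^{-3}$.

On the other hand, $1-b_t\ge1/(2M+1)$ by Lemma 9, and $e^{-z}-1+z\ge z^2/3$ on $[0,1]$. It follows that
$$
e^{b_t-1}-b_t\ge\frac1{3(2M+1)^2}\ge M^{-3}\ge u_tG_t(\theta).
$$
The right-hand side of (7) is then non-positive. We conclude that $\ln W_{r-1}\le1$.

On step $r$, either $u_r<1/M$ or $\theta\in B_r$. In both cases $u_rG_r(\theta)\le M^6$, where the second case uses (8). One more application of (7) gives (9). If $r=T$, the lemma follows, so assume $r<T$.

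*Step 3: steps inside the window.* Put $S_0=0$ and, for $t\ge1$,
$$
\widehat G_t=\sum_{\xi\in A_t}v_t(\xi)G_t(\xi),\qquad
S_t=\sum_{\xi\in A_t}\frac{w_t(\xi)}\xi=\sum_{\xi\in A_t}\frac{v_t(\xi)b(\xi\beta_t)}\xi+\beta_t\widehat G_t .
$$
Line 4 and the inequality $e^{z-1}\ge z$ give
$$
w_{t-1}(\xi)\ge v_t(\xi)\big(b(\xi\beta_t)+\xi\kappa_t\big),\qquad \xi\in A_t.
$$
Divide by $\xi$ and sum over $A_t$. Adding the non-negative terms for $A_{t-1}\setminus A_t$ to the left-hand side and rearranging, we obtain
$$
\kappa_t\le\beta_t\widehat G_t+S_{t-1}-S_t+M^{-11}\sum_{\xi\in A_t\setminus A_{t-1}}\frac1\xi . \tag{10}
$$

Copy $\theta$ enters the window on step $r+1$. By lines 3, 4 and 8,
$$
\ln w_T(\theta)=-11\ln M+\sum_{t=r+1}^T\Big(\ln\big(b_t+u_tG_t(\theta)\big)+1-b_t-\theta\kappa_t\Big).
$$
Combining this with (7) and (10) yields
$$
\ln W_T-\ln W_r\le11\ln M+\big(\ln w_T(\theta)-\theta S_T\big)+\theta S_r+E+\sum_{t=r+1}^Tu_t(\widehat G_t-G_t),
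$$
where $E=M^{-11}\sum_{t=r+1}^T\sum_{\xi\in A_t\setminus A_{t-1}}\theta/\xi$. We bound three of these terms.

- Since $\theta S_T\ge w_T(\theta)$, we have $\ln w_T(\theta)-\theta S_T\le-1$.
- Every element of $A_r$ exceeds $\theta$, and $b<1$. So $\theta S_r\le1+u_r\widehat G_r$.
- A grid point enters the window at most once, and every point counted in $E$ exceeds $M^{-9}\theta$. So $E\le M^{-2}/(1-e^{-1/M})\le2/M\le1$.

Hence
$$
\ln W_T\le(\ln W_r+u_rG_r)+11\ln M+1+\sum_{t=r}^Tu_t(\widehat G_t-G_t). \tag{11}
$$

*Step 4: the cost of the weights on $B_t$.* If $B_t$ is empty, then $\widehat G_t=G_t$. In general, (4) gives $G_t\ge(1-M^{-3})\widehat G_t$, so $\widehat G_t-G_t\le2M^{-3}G_t$.

If $r<t\le T$ and $B_t\ne\emptyset$, then $\theta$ exceeds an element of $B_t$, so $u_t\ge1/M$. By (8),
$$
u_tG_t\le\min(u_t,M)\le2M\ln(1+u_t^2).
$$
The last inequality uses $u_t\le Mu_t^2$ when $u_t\le1$, and $2\ln2>1$ otherwise. Step $r$ has $u_rG_r\le M$ by (8). The sum in (11) is thus at most
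$$
2M^{-3}\big(M+2MJ_T(\theta)\big)\le1 .
$$
Together with (9), this gives $\ln W_T\le4+\ln(1+M^6)+11\ln M\le18\ln M$. ■

**Proof** [of Theorem 1] Let $x=\ln(1/q_n)+20\ln M\le M/24$. This implies $18\ln M\le M/4$. Let $\eta$ be the minimiser in (3), put $\theta^*=\eta/\beta_T$, and let $\theta$ be the largest grid point not exceeding $\theta^*$.

By (5), $J_T(\theta)\le J_T(\theta^*)\le24x\le M$. Apply Lemma 10 and keep only the $n$-th term of $W_T(\theta)$:
$$
R_T^n\le\frac{x-2\ln M}\theta+\frac{\Psi_T(\theta)}\theta .
$$
We have $\theta^*/\theta\le e^{1/M}\le1+2/M$ and $2x/M\le2\ln M$, so the first term is at most $x/\theta^*$. The second is at most $\Psi_T(\theta^*)/\theta^*$, since $\psi$ is convex and $\psi(0+)=0$. Thus $R_T^n\le\beta_TF_T(x)$, and the regret is at most $LF_T(x)$. ■

## Appendix C. Proofs for Section 3.1

The lower bound uses independent random losses and a large-deviation estimate, in the manner of Vovk (1998) and Freund and Schapire (1999). Here the bias of the losses depends on the weight of the step, and the estimate must be uniform in the weights.

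We use the Berry–Esseen inequality in the following form (van Beek, 1972). Suppose that independent centred variables have total variance $\sigma^2>0$ and that their third absolute moments sum to $\mu$. Then the distribution function of their sum divided by $\sigma$ is uniformly within $\mu/\sigma^3$ of the standard normal one.

**Proof** [of Theorem 4] Let $x=\ln N-44\ln\ln N$. We assume throughout that $N$, and so $x$, exceeds a sufficiently large absolute constant. Let $\eta$ be the minimiser in (3), and put $u_t=\eta a_t$, $m_t=m(u_t)$ and $\Psi=\sum_t\psi(u_t)$.

Take $\Gamma$ to be the simplex in $\mathbb R^N$, and let $\mathcal E_n$ always predict its $n$-th vertex. Let $\lambda_t(\gamma)=L\sum_n\gamma_n(1-g_t^n)$, where the $g_t^n\in\{0,1\}$ are independent with means $m_t$ under a measure $\mathbf P$. Every learner has expected loss $L(1-m_t)$ on step $t$. Its expected regret to the best expert is therefore
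$$
\frac L\eta\,\mathbf E\max_nY^n,\qquad\text{where } Y^n=\sum_tu_t(g_t^n-m_t). \tag{12}
$$

*Change of measure.* Write $Y=Y^1$. For each $u$,
$$
e^{-um}\big(1+m(e^u-1)\big)=e^{b-1}/b=e^{\psi(u)} .
$$
So $d\mathbf Q=e^{Y-\Psi}d\mathbf P$ defines a probability measure. Under $\mathbf Q$ the $g_t^1$ are independent, with $\mathbf Q(g_t^1=0)=(1-m_t)b(u_t)$. Their means are thus $m_t+\psi'(u_t)$. By (5) and Lemma 9,
$$
y:=\mathbf E_{\mathbf Q}Y=\sum_tu_t\psi'(u_t)=x+\Psi,\qquad
y=\sum_tu_t^2m_t(1-m_t)=\mathrm{Var}_{\mathbf P}Y .
$$
In particular, $y\le\prod_t(1+u_t^2)\le e^{24x}$.

Let $\sigma^2$ and $\mu$ be the total variance and the sum of the third absolute central moments of the summands of $Y$ under $\mathbf Q$. We have $u^2b(u)\le\min(u^2,6)\le4\ln(1+u^2)$, so (5) gives $\sigma^2\le96x\le x^2$.

Put $U=2\ln x$. The steps with $u_t\le U$ contribute at most $U\sigma^2$ to $\mu$. By (5) there are at most $24x$ other steps. Each contributes at most $u_t^3b(u_t)\le U^4/(x^2-1)$, because $u^4/(e^u-1)$ decreases for $u\ge4$. Hence $\mu\le U\sigma^2+1$.

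*A tail bound.* We claim that $\mathbf Q(|Y-y|\le20U)\ge1/x$. If $\sigma\le10U$, Chebyshev's inequality gives probability at least $3/4$. Otherwise $\mu\le2U\sigma^2$. The standard normal measure of $[-z,z]$ is at least $0.47z$ for $0\le z\le2$, so the Berry–Esseen inequality gives
$$
\mathbf Q(|Y-y|\le20U)\ge0.47\cdot\frac{20U}\sigma-\frac{4U}\sigma\ge\frac1x .
$$
This proves the claim. Returning to $\mathbf P$, we get
$$
\mathbf P(Y\ge y-20U)\ge e^{\Psi-y-20U}/x=e^{-x}x^{-41}.
$$

*The maximum.* We have $N-1\ge N/\ln N\ge e^xx^{43}$. So the event that all of $Y^2,\ldots,Y^N$ are below $y-20U$ has probability at most $e^{-x^2}$. This event is independent of $Y^1$, and hence
$$
\mathbf E\big(y-20U-\max_nY^n\big)_+\le e^{-x^2}\big(y+\mathbf E|Y^1|\big)\le e^{-x^2}(y+\sqrt y)\le1 .
$$
The quantity (12) is therefore at least
$$
\frac L\eta\,(x-40\ln x-1+\Psi)\ge LF_T(\ln N-85\ln\ln N).
$$
Some realisation of the losses gives at least this regret. ■

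**Proof** [of Corollary 5] For large $N$, the bound of Corollary 2 is at most $LF_T(\ln N+21\ln\ln N)$. With $N'=\lceil N(\ln N)^{107}\rceil$, we have, again for large $N$,
$$
\ln N+21\ln\ln N\le\ln N'-85\ln\ln N',\qquad
\frac{\ln N+21\ln\ln N}{\ln N-85\ln\ln N}\le1+\frac{107\ln\ln N}{\ln N}.
$$
The first inequality and Theorem 4 give the first bound. The second inequality, (6) and Theorem 4 give the other. ■

**Proof** [of Corollary 6] Enlarge $N_0$ so that $85\ln\ln K\le\frac12\ln K$ for $K\ge N_0$. For an integer $k\ge1$, let $N_k$ be the number of experts with $x_n\le k$.

Suppose that $N_k\ge N_0$. Letting all the other experts copy one of these $N_k$ shows that $V_{T_0}(N_k)\le F_{T_0}(k)$. Theorem 4 and the strict monotonicity of $F_{T_0}$ give $\ln N_k-85\ln\ln N_k\le k$, and so $\ln N_k\le2k$. In all cases, then, $N_k\le N_0+e^k(2k)^{85}$. Consequently,
$$
\sum_ne^{-x_n}\le\sum_{k=1}^{\lceil\Lambda\rceil}N_ke^{1-k}=O(\Lambda^{86}).
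$$
Thus $\ln(1/q_n)\le x_n+O(\ln\Lambda)$. If $M$ is a sufficiently large absolute multiple of $\Lambda$, Theorem 1 applies to every expert and gives the claim. ■

## Appendix D. Proof of Theorem 7

**Proof** Define
$$
F_\infty(x)=\inf_{\eta>0}\frac1\eta\Big(x+\sum_{k\ge0}\psi(\eta\alpha^k)\Big).
$$
By (5), the minimiser for $F_T(x)$ is at most $\varphi^{-1}(x)$ for every $T$. Therefore
$$
F_T(x)\le F_\infty(x)\le F_T(x)+\frac{\varphi^{-1}(x)}8\sum_{k\ge T}\alpha^{2k},
$$
and $F_\infty=\sup_TF_T$. For all large $N$ and all $\alpha$, Corollary 2 and Theorem 4 now give
$$
F_\infty(\ln N-85\ln\ln N)\le V(N,\alpha)\le F_\infty(\ln N+21\ln\ln N). \tag{13}
$$
The learner of Corollary 2 guarantees the upper bound.

(a) The function $F_\infty$ is non-decreasing and satisfies (6). By (13),
$$
|V(N,\alpha)-F_\infty(\ln N)|\le\frac{85\ln\ln N}{\ln N}\,F_\infty(\ln N).
$$
The inequalities $\psi(u)\le u^2/8$ and $1/(1-\alpha^2)\le1+h/2$ give $F_\infty(x)\le\sqrt{x(1+h)}$. So this difference is within the stated error.

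Since $\psi$ is increasing, comparing the sum with an integral gives
$$
0\le\sum_{k\ge0}\psi(\eta e^{-k/h})-h\int_0^\eta\frac{\psi(u)}u\,du\le\psi(\eta)\le\eta .
$$
Hence $0\le F_\infty(x)-h\rho(x/h)\le1$, which proves (a).

(b) In this part, implied constants may depend on $\alpha$. Let
$$
\chi(u)=u-\psi(u)=\ln(u+b(u))+1-b(u),\qquad X(z)=\sum_{k\ge0}\chi(e^{z-k/h}).
$$
The substitution $\eta=e^z$ gives
$$
\frac1{1-\alpha}-F_\infty(x)=\sup_{z\in\mathbb R}e^{-z}\big(X(z)-x\big). \tag{14}
$$
We have $0<\chi(u)<u$ for all $u>0$, and $\chi(u)=\ln u+1+O(1/u)$ for $u\ge1$. Thus $X(z)=O(1)$ for $z<0$, and such $z$ give negative values in (14) when $x$ is large. For $z\ge0$,
$$
X(z)=\sum_{0\le k\le hz}\Big(z-\frac kh+1\Big)+O(1)=\frac h2\Big(z+1+\frac1{2h}\Big)^2+O(1).
$$

Put $s=\sqrt{2x/h}$ and $z=s+y-1-1/(2h)$, so that $z\ge0$ implies $y\ge-s$. Uniformly over $z\ge0$,
$$
e^{-z}\big(X(z)-x\big)=hs\,e^{1+1/(2h)-s}\cdot e^{-y}\Big(y+\frac{y^2}{2s}+O(1/s)\Big).
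$$
For $-s\le y\le-1$ the bracket is at most $-1/2+O(1/s)$, which is negative for large $s$. On $y\ge-1$, the bracket multiplied by $e^{-y}$ converges uniformly to $ye^{-y}$, whose maximum is $1/e$. As $x\to\infty$, the supremum in (14) is therefore asymptotic to
$$
hs\,e^{1/(2h)-s}=\sqrt{\frac{2hx}\alpha}\;e^{-\sqrt{2x/h}} .
$$
Replacing $x$ by $x+O(\ln x)$ multiplies this expression by $1+o(1)$. Part (b) now follows from (13). ■
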